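# Identifying layered automata and circuits from smoothed running times

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an automaton from labeled strings is cryptographically hard. We show that it becomes tractable if the learner is also told how long each run took, provided that the system is layered and its transition delays are independently perturbed. Every layered deterministic automaton, and every Boolean circuit, of size $m$ is then PAC-learnable in polynomial time under every distribution, with a circuit as hypothesis. Each example is timed on $K$ independently perturbed copies with $b$ bits of precision, where $b$ is at least logarithmic and $Kb$ is at least $m^2$ times a logarithm. Thus one copy with an exponentially precise clock suffices, and so do $m$ copies with inverse-polynomial precision. Under cryptographic assumptions, the result fails for automata with cycles, and it fails for circuits when $Kb$ is below some power of $m$. For uniformly random strings, one perturbed copy and a noisy clock suffice for every deterministic automaton.

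## 1. Introduction

A log of a discrete event system usually records when things happened, as well as what happened. Verwer, de Weerdt and Witteveen (2006) asked how this information affects the difficulty of identifying the system. They proved that finding a consistent delay automaton of a given size is NP-complete, as it is for a deterministic finite automaton (DFA) (Gold, 1978). They concluded that time does not make their problem much harder.

Their reduction gives every event a delay of exactly 1.0, so its timestamps say nothing about the system. In a physical system, different transitions take slightly different amounts of time. This suggests the opposite question: *if every transition has its own slightly random delay, does the time that a run takes make the system easier to identify?*

If every single delay were observed exactly, each delay would name its transition and the answer would be trivial. We therefore keep only the last timestamp of a run, its *duration*. This is a sum of unknown numbers over an unknown set of transitions.

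Our main result (Theorem 3) is that durations remove the cryptographic hardness of learning layered DFAs and Boolean circuits (Kearns & Valiant, 1994). The system and the distribution of strings are arbitrary. Only the delays are random, in the sense of smoothed analysis (Spielman & Teng, 2004). The learner chooses no strings, and its hypothesis needs no time information to classify a new string. It needs about $m^2$ bits of timing per example, which may come from one copy of the system or from several.

We also show that two restrictions of this result cannot be dropped, under cryptographic assumptions. DFAs with cycles stay hard at any polynomial precision (Theorem 1), and circuits stay hard unless the number of timing bits is at least some power of $m$ (Theorem 2). Finally, for uniformly random strings we learn every DFA, with or without cycles, from one copy and a noisy clock (Theorem 6).

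Section 2 defines the model. Section 3 proves the two lower bounds, and Section 4 gives the algorithms. Section 5 discusses earlier work and what remains open.

## 2. Background on Automata, Delays and Identification

### 2.1. Automata and networks

All strings have a known length $\ell$ over an alphabet $\Sigma$. A DFA is *layered* if its states are divided into layers $Q_0=\{q_0\},Q_1,\dots,Q_\ell$ and every transition leads from one layer to the next. We treat layered DFAs and circuits together.

**Definition 2.1** *A* network *is a sequence of variables with finite ranges, where*

- *the first $\ell$ variables are the symbols of the string;*
- *every later variable, called a* component*, has one or two earlier variables as parents, and a table that gives its value for each combination of their values;*
- *some values of the last component are final.*

*The entries of the tables are the* transitions*. A string has label 1 if the last component takes a final value, and label 0 otherwise. The* size *$m\geq2$ is $\ell|\Sigma|$ plus the number of transitions.*

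A layered DFA is a network whose $t$-th component is the state after $t$ symbols. A Boolean circuit of fan-in two is a network with at most four transitions per gate.

A run uses one transition of every component. Let $z_e(x)$ be 1 if the run on $x$ uses transition $e$, and 0 otherwise. Order the transitions by component. A transition is used exactly when the parents have the corresponding values, so

$$z_e=s\cdot s'. \tag{1}$$

Here each of $s,s'$ takes values in $\{0,1\}$. Each is the constant 1, a *symbol indicator* $[x_t=a]$, or a sum of functions $z_{e'}$ over earlier transitions. The label is also such a sum.

### 2.2. Delays and clocks

**Definition 2.2** *A* $\sigma$-smoothed copy *of a DFA or network gives every transition $e$ a fixed delay $\theta_e\in[0,1]$. The delays are drawn independently, each from an arbitrary distribution with density at most $1/\sigma$. The* duration *$T(x)$ is the sum of the delays of the transitions taken on $x$.*

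For example, an adversary may choose every delay, after which it is moved uniformly within an interval of width $\sigma$. The bounded-density formulation follows Beier and Vöcking (2006).

**Definition 2.3** *Fix $K$ independent $\sigma$-smoothed copies of one system, with durations $T_1,\dots,T_K$. A* $(K,b)$-timed example *consists of a string $x$, its label, and readings of $T_1(x),\dots,T_K(x)$, each with error at most $2^{-b}$.*

Unless stated otherwise, the errors may be adversarial. The learner knows $m$ and $\sigma$, but not the parents, the tables, the delays or their distributions.

### 2.3. Identification

The strings are drawn independently from an unknown distribution $D$, which is fixed before the delays are drawn. An algorithm *learns* if, with probability at least $1-\gamma$, it outputs a hypothesis that mislabels a new string from $D$ with probability at most $\varepsilon$. The first probability includes the choice of the delays. The hypothesis must be evaluable in polynomial time from the string alone.

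We use two standard results. Logarithms are to base 2.

*Occam's razor* (Blumer et al., 1987). Suppose hypotheses are described by at most $d$ bits, and draw $M\geq(d+1+\log(1/\gamma))/\varepsilon$ examples. With probability at least $1-\gamma$, every hypothesis consistent with them has error at most $\varepsilon$.

*Lattice reduction* (Lenstra, Lenstra & Lovász, 1982). Given a basis of an integer lattice of rank $p$, one can find in polynomial time a nonzero lattice vector that is at most $2^{(p-1)/2}$ times as long as the shortest one.

## 3. The Complexity of Learning from Durations

There are two ways in which a system can keep its durations uninformative. The first uses cycles. An automaton can pass through all states at each position, in an order that depends on a secret. A sum does not reveal the order.

**Theorem 1** *Let $K$ and $b$ be polynomially bounded. If DFAs with cycles can be learned in polynomial time from $(K,b)$-timed examples under every distribution, even just for delays uniform on $[0,1]$, then Boolean formulas can be learned in polynomial time from labeled examples alone.*

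The conclusion would give a polynomial-time attack on RSA (Kearns & Valiant, 1994).

**Proof** Let $f$ be a formula on $n$ variables. We use the theorem of Barrington (1989), with the program padded by identity steps. It gives a number $p$, depending polynomially on $n$ and a bound on the size of $f$, and permutations $\pi_{t,a}$ of $\mathbb Z_5$ for $0\leq t<N=np$ and $a\in\{0,1\}$. Their composition along the string $v=x^p$ is $i\mapsto i+f(x)$. We change the last step so that the composition is $i\mapsto i+1+f(x)$.

The DFA has states $(t,i)$ for $0\leq t\leq N$ and $i\in\mathbb Z_5$. It starts in $(0,0)$, and only $(N,3)$ is final. For $t<N$, bit $a$ leads from $(t,i)$ to $(t+1,\pi_{t,a}(i))$. Four more symbols $\#_1,\dots,\#_4$ lead from $(N,i)$ to $(0,i)$, with two exceptions: $\#_2$ leads from $(N,4)$ to $(0,3)$, and $\#_3$ leads from $(N,0)$ to $(0,4)$. The other transitions are arbitrary. We map $x$ to the string

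$$v\,\#_1\,v\,\#_2\,v\,\#_3\,v\,\#_4\,v .$$

If $f(x)=0$, the five passes over $v$ start with $i=0,1,2,3,4$, and the run ends in $(N,0)$. If $f(x)=1$, they start with $i=0,2,3,4,1$, and the run ends in $(N,3)$. So the label is $f(x)$.

All steps within a pass are permutations. In both cases, therefore, every state $(t,i)$ with $t<N$ is left exactly once, on the bit $v_{t+1}$. The transitions taken on the four separators depend only on the label. Hence we can draw the delays ourselves and compute valid readings from $x$ and $f(x)$, without knowing the permutations. The DFA learner then learns $f$. □

The second way is to pass a long secret from step to step, so that no value of the secret is timed on many different inputs. This idea comes from leakage-resilient cryptography (see Dodis & Pietrzak, 2010).

**Theorem 2** *Let $d\geq1$ and $0<\alpha\leq1$. Suppose that a generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ has circuits of size $O(n^d)$, and that every polynomial-size circuit family distinguishes its output from uniform with advantage at most $2^{-n^\alpha}$ for large $n$. Let $c<\alpha/d$. Then networks cannot be learned in polynomial time from $(K,b)$-timed examples with $Kb\leq m^c$.*

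*This holds even if the strings are uniform, the delays are uniform on $[0,1]$, the errors are independent and uniform on $[-2^{-b},2^{-b}]$, and runs may be repeated.*

**Proof** Let $\ell=\lceil\log^2n\rceil$. We use the tree of Goldreich, Goldwasser and Micali (1986). The root has a random key, and the children of node $u$ have the keys $k_{u0}k_{u1}=G(k_u)$. The label of $x\in\{0,1\}^\ell$ is the inner product $\langle r,k_x\rangle \bmod 2$, for an independent random $r\in\{0,1\}^n$.

The network consists of $n$ constant components holding the root key, $\ell$ levels that each compute $k_{ua}$ from $k_u$ and $a$, and a part that computes the inner product. Its size is $m=O(n^d\ell)$. The root key and $r$ affect the contents of the tables but not their shape.

Suppose that a learner exists, and take $\varepsilon=\gamma=1/8$. It predicts the label of a uniform test string $x^*$ with probability at least $3/4$. We simulate it from $x^*$, $r$, the delays (to polynomially many bits), and two more items:

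- the list $P$ of the keys of the $\ell$ siblings along the path to $x^*$;
- an advice string $A$, which gives, for every copy, every proper prefix $u$ of $x^*$ and every bit $a$, the duration of level $|u|+1$ on $(k_u,a)$, with error at most $2^{-b-\ell}$.

The advice does not depend on $r$. Its length is $O(K\ell(b+\ell))$, which is at most $n^\alpha/2$ for large $n$.

Let $x\neq x^*$. The advice covers all levels up to and including the first position where the two strings differ. The key reached there is in $P$, so the rest of the run can be computed. This gives the label of $x$, and its durations with error at most $(\ell+1)2^{-b-\ell}$. After adding uniform noise, each simulated reading is within total variation distance $(\ell+1)2^{-\ell}$ of a real one. There are polynomially many readings, and $x^*$ occurs in the sample with probability $o(1)$. So the simulation predicts $\langle r,k_{x^*}\rangle$ with probability at least $0.7$.

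The vector $r$ is uniform and independent of $k_{x^*}$ and of all other inputs of the simulation. By the theorem of Goldreich and Levin (1989), such a predictor yields a polynomial-size randomized circuit that computes $k_{x^*}$ from those other inputs with probability $n^{-O(1)}$. By drawing the delays and guessing $A$, we compute $k_{x^*}$ from $(x^*,P)$ with probability at least $2^{-n^\alpha/2}n^{-O(1)}$.

Now replace the $\ell$ outputs of $G$ along the path by uniform strings, one at a time from the root. Each replacement changes this probability by at most $2^{-n^\alpha}$. At the end, $k_{x^*}$ is independent of $(x^*,P)$. The original probability is therefore at most $2^{-n}+\ell2^{-n^\alpha}$, a contradiction. □

## 4. A Learning Algorithm

The last proof breaks down once the readings of a run are long enough to describe the run. We now show that this information can be used efficiently, although it is encoded by unknown delays.

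**Theorem 3** *There is a constant $C$ with the following property. Let $\Lambda=\log(m/(\sigma\varepsilon\gamma))$, and suppose that*

$$b\geq C\Lambda\qquad\text{and}\qquad Kb\geq Cm^2\Lambda .$$

*Then networks of size $m$ can be learned from $(K,b)$-timed examples of $\sigma$-smoothed copies, under every distribution, in time polynomial in $m$, $1/\varepsilon$ and $\Lambda$. The hypothesis is a Boolean circuit. In particular, this holds for layered DFAs and for Boolean circuits of any depth.*

For $K=1$, every example carries one number of $O(m^2\Lambda)$ bits. For $K=m$, the clock needs only inverse-polynomial precision. In that case independent noise with mean zero and polynomial variance can also be tolerated, by averaging a number of repeated runs that is polynomial in $m/(\sigma\varepsilon\gamma)$.

The algorithm does not determine the delays, or which transitions a run has used. It works with unknown linear combinations of the transitions. Fix strings $x_1,\dots,x_M$. We regard each $z_e$ as a column in $\{0,1\}^M$, and write $Z$ for the matrix with these columns.

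**Definition 4.1** *Let $B\geq\max(100,m,M)$ be an integer. A* $B$-sketch *is a rational matrix $W$ with $M$ rows, at most $m$ columns, and entries in $[-B,B]$, such that for every transition $e$ some vector $a_e$ satisfies*

$$\|a_e\|_1\leq B\qquad\text{and}\qquad\|Wa_e-z_e\|_\infty\leq B^{-6}.$$

The learner does not know the vectors $a_e$. We first obtain a sketch from the readings, and then a hypothesis from the sketch. Both steps work for every choice of the strings.

### 4.1. From durations to a sketch

**Lemma 4** *Fix any $M$ strings and let $L=\log(mM/(\sigma\gamma))$. There is an absolute constant $C_0$ such that, if $b\geq C_0L$ and $Kb\geq C_0m^2L$, a polynomial-time algorithm computes a $B$-sketch from the readings with probability at least $1-\gamma/2$ over the delays. The number $B$ is known in advance, and $\log B=O(mL)$.*

With many copies, the readings already form a sketch. With few copies, we use the fact that small integer relations between durations are very unlikely unless they also hold between the rows of $Z$.

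**Proof** *Case $K\geq m$.* Let $W$ hold the readings of the first $m$ copies. Let $m'\leq m$ be the number of transitions, and let $\Theta$ be the square matrix whose columns are the delay vectors of the first $m'$ copies. The true durations on these copies form the matrix $Z\Theta$.

Fix all columns of $\Theta$ but one, and take a unit vector orthogonal to them. One of its coordinates has absolute value at least $1/\sqrt m$. Its inner product with the remaining column therefore has density at most $\sqrt m/\sigma$. Put $\rho=\sigma\gamma/(4m^2)$. Except with probability $2m^{3/2}\rho/\sigma\leq\gamma/2$, every column has distance at least $\rho$ from the span of the others.

The lengths of the rows of $\Theta^{-1}$ are the reciprocals of these distances, so its entries are at most $1/\rho$ in absolute value. Let $a_e$ be column $e$ of $\Theta^{-1}$, padded with zeros, and let $B=\max(100,M,\lceil m/\rho\rceil)$. Then $\|a_e\|_1\leq B$ and $\|Wa_e-z_e\|_\infty\leq B2^{-b}$. Since $\log B=O(L)$, this is at most $B^{-6}$ for large $C_0$. The entries of $W$ are at most $m+1\leq B$ in absolute value.

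*Case $K<m$.* We may lower $b$ to $O(m^2L)$. Multiply each reading by $2^b$ and round down. This gives integers $n_{ik}$ with $|n_{ik}-2^bT_k(x_i)|\leq2$. Put

$$R=2^{m/2}\cdot\sqrt{2m}\cdot2(m+1)m^{m/2},$$

so that $\log R=O(mL)$. Call $c\in\mathbb Z^M$ *misleading* if it has at most $m+1$ nonzero entries, $\|c\|_\infty\leq R$, $c^\top Z\neq0$, and

$$\Big|\sum_ic_iT_k(x_i)\Big|\leq(2m+3)R\,2^{-b}\quad\text{for all }k. \tag{2}$$

If $c^\top Z\neq0$, the sum in (2) is a nonzero integer combination of the delays of copy $k$. It therefore has density at most $1/\sigma$. The copies are independent, so a misleading vector exists with probability at most

$$\big(M(2R+1)\big)^{m+1}\left(\frac{2(2m+3)R}{\sigma2^b}\right)^{K}\leq2^{O(m^2L)-Kb}\leq\gamma/2 .$$

Assume that none exists. We can then test any set $I$ of at most $m+1$ rows of $Z$ for linear dependence. Apply lattice reduction to the lattice of the vectors

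$$\Big(c,\ \sum_{i\in I}c_in_{i1},\ \dots,\ \sum_{i\in I}c_in_{iK}\Big),\qquad c\in\mathbb Z^I .$$

Suppose that the rows are dependent. Cramer's rule and Hadamard's inequality give a nonzero integer relation $c$ with $\|c\|_\infty\leq m^{m/2}$. The true durations cancel in its lattice vector. Each of its at most $2m$ coordinates is thus bounded by $2(m+1)m^{m/2}$, and lattice reduction returns a vector of length at most $R$.

Conversely, suppose that a nonzero lattice vector has length at most $R$. Its coefficient vector $c$ satisfies $\|c\|_\infty\leq R$ and (2). It is not misleading, so it is a relation between the rows. The test thus decides dependence, and returns a relation when there is one.

Scan the rows of $Z$ with this test, keeping each row that is independent of those kept before. This yields a basis $i_1,\dots,i_r$ of the rows, with $r\leq m$, and the coordinates $W_{ij}$ of every row $i$ in this basis. Then $z_e=Wa_e$ exactly, where $a_e=(z_e(x_{i_1}),\dots,z_e(x_{i_r}))$. By Cramer's rule, $|W_{ij}|\leq m^{m/2}$. Take $B=\max(100,M,m^m)$. □

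### 4.2. From a sketch to a hypothesis

A sketch is available only for the strings in the sample. To classify a new string, we must compute the relevant part of its row from its symbols. We do this in rounds. Each round fits the sketch by a polynomial of degree six in the symbol indicators and the output of the previous round.

Two facts make this work. First, ridge regression is linear in its target. Fitting the columns of $W$ therefore also fits every combination $Wa_e$, although we do not know $a_e$. Second, the transitions are Boolean, so (1) can be written as a polynomial that squares small errors. Without this, the errors could grow exponentially with the depth of the network.

Let $\varphi(x,h)$ be the row vector of all monomials of degree at most six in the symbol indicators of $x$ and the coordinates of $h$. Algorithm 1 gives the procedure.

**Algorithm 1** Fitting a sketch in rounds

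**Require:** Strings $x_1,\dots,x_M$, their labels, and a $B$-sketch $W$.
**Ensure:** The returned hypothesis is consistent with the labels.

```
Append the column of labels to W.
λ = B^(-17);  h_0(x) = 0 for all x
for k = 0, ..., m do
  Φ_k = the matrix with rows φ(x_i, h_k(x_i))
  C_k = (Φ_kᵀ Φ_k + λ² I)^(-1) Φ_kᵀ W, rounded to multiples of B^(-30)
  h_{k+1}(x) = φ(x, h_k(x)) C_k, rounded to multiples of B^(-7)
               and clipped to [-2B², 2B²]
end for
return the hypothesis that accepts x if the last coordinate
       of h_{m+1}(x) exceeds 1/2
```

**Lemma 5** *Algorithm 1 runs in time polynomial in $m$, $\log B$ and the size of its input. Its hypothesis is consistent with the sample and is described by $O(m^8\log B)$ bits.*

**Proof** The monomials involve at most $2m+1$ variables, so there are at most $(2m+2)^6$ of them. Each is bounded by $(2B^2)^6$. Every column of $W$ has Euclidean length at most $B^2$, so the entries of $C_k$ are bounded by $B^2/\lambda$. Hence all stored numbers have $O(\log B)$ bits. This gives the bounds on time and size.

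Let $H_k$ be the matrix with rows $h_k(x_i)$, and put

$$S_k=\Phi_k(\Phi_k^\top\Phi_k+\lambda^2I)^{-1}\Phi_k^\top .$$

The singular value decomposition of $\Phi_k$ shows that, in the operator norm,

$$\|S_k\|\leq1,\qquad\|I-S_k\|\leq1,\qquad\|(I-S_k)\Phi_k\|\leq\lambda/2 . \tag{3}$$

The entries of $S_kW$ are bounded by $B^2$, and the two roundings together change each by at most $B^{-6}$. So clipping has no effect on the sample, and every entry of $H_{k+1}-S_kW$ is bounded by $B^{-6}$.

Extend each $a_e$ by a zero for the label column. Treat the label as one more transition, placed last, whose vector $a_e$ selects that column. It satisfies (1) with $s'=1$. We show by induction on $k$ that

$$\|H_ka_e-z_e\|_\infty\leq B^{-4}\quad\text{for the first }k\text{ transitions }e. \tag{4}$$

For $k=0$ there is nothing to prove. Assume (4), let $e$ be among the first $k+1$ transitions, and write $z_e=ss'$ as in (1). Any transition occurring in $s$ or $s'$ is among the first $k$. So there are affine forms $\hat s,\hat s'$ in the symbol indicators and $h_k$ that approximate $s,s'$ on the sample within $mB^{-4}\leq B^{-3}$. The absolute values of the coefficients of each form sum to at most $mB\leq B^2$.

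Let $g(t)=3t^2-2t^3$. For $u\in\{0,1\}$ and $|t-u|\leq1$ we have $|g(t)-u|\leq5(t-u)^2$. The polynomial $g(\hat s)g(\hat s')$ thus approximates $z_e$ within $15B^{-6}$ on the sample. It has degree at most six, and its coefficient vector $v$ satisfies $\|v\|_1\leq25B^{12}$. By (3),

$$\|(I-S_k)z_e\|_2\leq\|z_e-\Phi_kv\|_2+\frac\lambda2\|v\|_2\leq15\sqrt M\,B^{-6}+13B^{-5}\leq28B^{-5}.$$

Now write

$$H_{k+1}a_e-z_e=(H_{k+1}-S_kW)a_e+S_k(Wa_e-z_e)-(I-S_k)z_e .$$

The three terms have maximum norm at most $B^{-5}$, $B^{-5}$ and $28B^{-5}$. Since $B\geq100$, the total is at most $B^{-4}$. This proves (4). For $k=m+1$ it includes the label, so the hypothesis is consistent. □

**Proof of Theorem 3** Draw $M=\lceil C_1m^9\Lambda/\varepsilon\rceil$ examples, for a constant $C_1$. In Lemma 4 we then have $L=O(\Lambda+\log C_1)$. The hypotheses of Lemma 5 are thus described by $O(m^9(\Lambda+\log C_1))$ bits.

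Choose $C_1$ so large that Occam's razor applies with failure probability $\gamma/2$. Then choose $C$ so large that Lemma 4 applies. With probability at least $1-\gamma$, we obtain a consistent hypothesis, and it has error at most $\varepsilon$. It performs a fixed sequence of arithmetic operations on numbers of $O(\log B)$ bits, so it is a Boolean circuit of polynomial size. □

### 4.3. State merging with one noisy clock

The proof of Theorem 1 uses strings whose later symbols depend on the earlier ones. For uniformly random strings, cycles are harmless and one imprecise clock is enough. Without durations this problem is still hard, assuming local pseudorandom generators of polynomial stretch (Daniely & Vardi, 2021).

**Theorem 6** *Consider one $\sigma$-smoothed copy of any complete DFA with $n$ states and $|\Sigma|\geq2$. Let the strings be uniform on $\Sigma^\ell$. Suppose that each comes with its label and its duration plus independent noise of mean zero and variance at most $V$. Then the DFA can be learned in time polynomial in $n,\ell,|\Sigma|,V,1/\sigma,1/\varepsilon$ and $1/\gamma$. The hypothesis is a DFA with at most $n\ell+2$ states.*

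The idea is that the effect of the next symbol on the mean duration identifies the current state.

**Proof** Fix distinct symbols $a,a'$. Suppose the automaton is in state $q$ after $t<\ell$ symbols. Let $\Delta_t(q)$ be the expected remaining duration if the next symbol is $a$, minus that if it is $a'$. This is a linear form in the delays.

Increase $\theta_{q,a}$ by one and decrease $\theta_{q,a'}$ by one. At every later visit to $q$ the two symbols are equally likely, so these visits contribute no change in expectation. Hence $\Delta_t(q)$ increases by two, while $\Delta_t(q')$ is unchanged for $q'\neq q$.

It follows that $\Delta_t(q)-\Delta_t(q')$ has a coefficient of absolute value at least one, and so has density at most $1/\sigma$. With probability at least $1-\gamma/2$, all these differences have absolute value at least $\rho=\sigma\gamma/(2\ell n^2)$.

Call a set of prefixes of length $t$ *pure* if they all lead to one state $q$. Among the strings that begin in a pure set, take the mean reading of those that continue with $a$, and subtract that of those that continue with $a'$. The prefix is independent of the next symbol, so its duration cancels. The result is $\Delta_t(q)$.

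We build the hypothesis layer by layer, with fresh examples for each layer. Each layer $t<\ell$ has at most $n$ states, each reached by a pure set. Extending the states of one layer by a symbol gives at most $n|\Sigma|$ pure candidates for the next.

Put $\mu=\varepsilon/(2\ell n|\Sigma|)$. Estimate the probability of each candidate within $\mu/2$, and send it to a rejecting sink if the estimate is below $3\mu/2$. Every remaining candidate has probability at least $\mu$. For $t<\ell$, estimate its value of $\Delta_t$ within $\rho/5$, and merge candidates whose estimates differ by less than $\rho/2$. This merges exactly those that lead to the same state. For $t=\ell$, send each remaining candidate to an accepting state or to the sink, according to the label of an example in it.

Each mean that we estimate is conditioned on an event of probability at least $\mu/|\Sigma|$, and the readings have conditional variance at most $\ell^2+V$. By Chebyshev's inequality, polynomially many examples make all steps succeed with probability at least $1-\gamma/2$. The hypothesis can err only on discarded candidates, whose total probability is at most $2\mu\ell n|\Sigma|=\varepsilon$. □

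## 5. Discussion and Open Problems

Verwer et al. (2006) found that time need not make identification harder. We have shown that it can make identification much easier. For networks, and under the assumption of Theorem 2, the dividing line is the number $Kb$ of timing bits per example, which we have located up to its exponent.

Earlier positive results for automata restrict the data or the target in other ways. One-clock timed automata can be identified from samples that contain a characteristic set (Verwer et al., 2011). Automata with stochastic delays have been learned from chosen inputs (Dengler et al., 2025). Cheng (2026) learns random automata from labels alone. Papazov and Flammarion (2025) use information on running time for identification in the limit. Timing attacks (Kocher, 1996) recover a secret parameter of a known program. We know of no earlier polynomial-time guarantee for learning an arbitrary unknown layered automaton or circuit, under an arbitrary distribution, from its running times.

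Circuits are known to be learnable when their intermediate values are given individually (Rivest & Sloan, 1994; Malach, 2024). Lemma 5 needs only an approximation of the linear span of these values. The closest result we know is that of Boix-Adserà (2024), who extracts a decision tree when its intermediate computations are linear functions of given features. Lemma 5 applies to circuits of any depth.

Several of our tools are borrowed. Recovering hidden 0/1 vectors up to their span by lattice reduction is the first step of the attack of Nguyen and Stern (1999) on hidden subset sums, and our union bound follows Frieze (1986). The polynomial $3t^2-2t^3$ is the restoring map of von Neumann (1956). The layer-by-layer merging in Theorem 6 follows Ron, Singer and Tishby (1998), with a new merge test.

Theorem 3 has clear limitations. Its polynomial has high degree, and its hypothesis is a circuit even when the target is a DFA. It needs either a clock of unrealistic precision or runs of the same string on many copies. Theorem 2 shows that some such requirement is unavoidable for circuits, but its networks have exponentially many global states. We have not settled whether one copy with inverse-polynomial precision suffices for layered DFAs under every distribution. It is also open whether $m^2$ can be lowered to $m$ when there is only one copy.
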